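\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\ent}{ent}
\DeclareMathOperator{\df}{def}
\newcommand{\id}{\mathrm{id}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{On the Block Length Needed to Approach Capacity in Index Coding and Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity of a noiseless network is a limit over growing block lengths. We show that this limit can be approached extremely slowly, whatever codes are used. We construct one fixed instance of the Index Coding problem, in which several clients may want the same message, with the following property. For $t$-bit messages and large $t$, the optimal number of broadcast bits per message bit exceeds its limit by at least $c/(\log t)^6$ and at most $C/\log t$. Hence coming within $\epsilon$ of the limit requires messages of $\exp(\Omega(\epsilon^{-1/6}))$ bits. The lower bound covers non-linear codes over every alphabet, and it persists under any fixed error probability below one.

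We deduce the same block length bound for a fixed acyclic network of unit-capacity edges. We also deduce that the Kolmogorov complexities of a tuple of strings cannot always be halved, even when a nearly linear error is allowed.
\end{abstract}

\section{Introduction}

In the Index Coding problem \cite{BK,BBJK}, a server broadcasts to clients that each want one message and already hold some others. El Rouayheb, Sprintson and Georghiades \cite{ESG} showed how to turn a network into an index coding instance that inherits its linear coding properties, and the reduction was later extended to all codes \cite{EEL}. They also raised the question of how the optimal rate $\lambda(n,q)$ depends on the block length $n$ and the alphabet size $q$. In their two examples, obtained from the M-network and the non-Pappus network, scalar linear codes are suboptimal and block length two is enough.

Block coding can give an unbounded gain over a growing family of instances \cite{AHLSW}, and non-linear codes can gain a polynomial factor over linear ones \cite{BKL}. We ask about a \emph{fixed} instance: how long must the blocks be to come within $\epsilon$ of the limiting rate? For a discrete memoryless channel and a fixed error probability, length $O(\epsilon^{-2})$ suffices \cite{PPV}. For noiseless networks, it is known that capacity need not be attained \cite{DFZ} and that exact solvability is undecidable \cite{Li}. Chen \cite{Chen} recently proved that it is undecidable whether a given index code can be improved. These results concern exact thresholds. To our knowledge, none of them rules out a block length polynomial in $1/\epsilon$.

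There are two obstacles to doing so. A code with $t$-bit messages and excess rate $\epsilon$ has $\epsilon t$ spare bits, which destroy the exact algebraic structure that a perfect code would have. Linear information inequalities tolerate the spare bits, but they are homogeneous and give no information about $t$.

\subsection*{Contributions}

We construct an instance with limiting rate $\mu$ such that, for $t=n\log q$ large,
$$\mu+\frac{c}{(\log t)^6}\le\lambda(n,q)\le\mu+\frac{C}{\log t}+\frac1n .$$
The lower bound makes no assumption on the encoder or the decoders. We then apply it to network coding and to Kolmogorov complexity.

The instance describes a non-commutative group together with five automorphisms. We show that every nearly optimal code contains a rough copy of this structure. The automorphisms cut the group into $2^k$ parts using only polynomially many operations in $k$. Non-commutativity lets us recognize any union of parts from $O(t)$ group elements. There are $2^{2^k}$ unions, so $t$ must be exponential in $k$.

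Several ingredients come from earlier work. Groups were recovered from exact functional dependencies in \cite{Matus}, and coset variables are from \cite{CY}. Our main external tool is a theorem of Gowers and Long \cite{GL}, which we combine with product set arguments of Tao \cite{Tao}. The use of a shift and a doubling map is inspired by Slofstra's dimension bound for approximate unitary representations \cite{Slofstra}. The idea of swapping parts into an auxiliary register appears in \cite{CRSV}, and our last step is the sampling argument of Babai and Kimmel \cite{BabK}.

\section{Model}

\subsection{Index Coding}

We use the model of \cite{ESG}. An instance $\mathcal I$ has a set of messages and a set of clients. A client is a pair consisting of a wanted message and a set of known messages. Messages lie in $\Sigma^n$, where $|\Sigma|=q\ge2$. An $(n,q)$ index code maps the messages to $\Sigma^\ell$ so that every client can decode, and $\lambda(n,q)$ is the least possible $\ell/n$. Let $\mu(\mathcal I)$ be the largest number of messages wanted by clients with a common set of known messages. Then $\lambda(n,q)\ge\mu(\mathcal I)$. Logarithms are binary, and $t=n\log q$ throughout.

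\subsection{Dependency Systems}

\begin{definition}
A \emph{dependency system} $\mathcal D$ consists of finitely many variables $e$ with integer widths $\omega(e)\ge0$, an integer $1\le\omega_0\le\sum_e\omega(e)$, and a set of rules $P\to e$, where $P$ is a set of variables not containing $e$. For $K\ge1$, a \emph{$(t,K)$-solution} is a set $\Omega$ of at least $2^{\omega_0t-K}$ tuples $(y_e)$ such that $y_e$ ranges over an alphabet of size $2^{\omega(e)t}$ and, for every rule $P\to e$, $y_e$ is a function of $(y_{e'})_{e'\in P}$ on $\Omega$.
\end{definition}

We attach an instance $\mathcal I_{\mathcal D}$ to $\mathcal D$ by a variant of the reduction in \cite{ESG}. It has a set $X$ of $\omega_0$ messages and a set $Y_e$ of $\omega(e)$ messages for each variable. Put $Y=\bigcup_eY_e$. The clients are:
\begin{enumerate}
\item $(y,X)$ for every $y\in Y$;
\item $(x,Y)$ for every $x\in X$;
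\item $(y,\bigcup_{e'\in P}Y_{e'})$ for every rule $P\to e$ and every $y\in Y_e$.
\end{enumerate}
Then $\mu=\mu(\mathcal I_{\mathcal D})=\sum_e\omega(e)$.

\begin{lemma}\label{lem:red}
(a) Let $K\ge1$. If an encoder for $\mathcal I_{\mathcal D}$ has at most $2^{\mu t+K}$ codewords, and all clients decode correctly on at least a $2^{-K}$ fraction of the message tuples, then $\mathcal D$ has a $(t,2K)$-solution.

(b) Let $E\ge1$. Suppose $f_e(X)$ takes at most $2^{\omega(e)t+E}$ values for each $e$, and a \emph{helper} $\eta(X)$ takes at most $2^E$ values. Suppose that, given $\eta$, the functions $f_e$ satisfy all rules and jointly determine $X$. Then $\lambda(n,q)\le\mu+O(E/t)+1/n$.
\end{lemma}
\begin{proof}
(a) Some codeword is produced by at least $2^{\omega_0t-2K}$ correctly decoded tuples. Their $Y$-parts are distinct because of the second group of clients, and they satisfy the rules because of the third.

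(b) Write $f_e=(f'_e,f''_e)$, where $f'_e\in\mathbb Z_q^{n\omega(e)}$ and $f''_e$ takes at most $2^{E+1}$ values. Broadcast $\eta$ and all $Y_e+f'_e$ and $f''_e$. A client that knows either of $Y_e$ and $f_e$ then learns the other, so every client decodes.
\end{proof}

\section{Main Result}

\begin{theorem}\label{th:main}
There are an instance $\mathcal I$, with $\mu=\mu(\mathcal I)$, and constants $c,C,t_0>0$ such that the following hold whenever $t=n\log q\ge t_0$.
\begin{enumerate}
\item[(a)] $\lambda(n,q)\le\mu+C/\log t+1/n$.
\item[(b)] If an encoder has at most $2^{\mu t+K}$ codewords, and all clients decode correctly on at least a $2^{-K}$ fraction of the message tuples, then $K\ge ct/(\log t)^6$. In particular, $\lambda(n,q)\ge\mu+c/(\log t)^6$.
\end{enumerate}
\end{theorem}

We first describe the intended code and then define the instance from it.

\subsection{A Group That Violates Ingleton's Inequality}

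For subgroups $F_1,\dots,F_4$ of $F$ and $\J\subseteq\{1,2,3,4\}$, put $F_\J=\bigcap_{j\in\J}F_j$, with $F_\emptyset=F$.

\begin{lemma}\label{lem:ing}
There are integers $a_\J$ with
\begin{equation}\label{eq:ing}
a_{12}+a_{13}+a_{14}+a_{23}+a_{24}>a_1+a_2+a_{34}+a_{123}+a_{124}
\end{equation}
such that, for every $m\ge1$, some finite group $F$ has four subgroups with $\log|F_\J|=ma_\J+O(1)$ for all $\J$.
\end{lemma}
\begin{proof}
We start from the example of \cite{MTH}. In $PGL_2(\mathbb F_5)$, take the setwise stabilizers of $\{0,1,\infty\}$, $\{\infty\}$, $\{0,\infty\}$ and $\{1,\infty\}$. The orders on the left of \eqref{eq:ing} are $2,2,2,4,4$, with product $128$. Those on the right are $6,20,1,1,1$, with product $120$. So the vector $b$ of logarithms of orders satisfies \eqref{eq:ing}.

For $\mathcal S\subseteq\{1,2,3,4\}$, take $\mathbb Z_2$ and let its $j$th subgroup be $\mathbb Z_2$ if $j\in\mathcal S$ and trivial otherwise. Its vector $b^{\mathcal S}$ has $\J$th entry $1$ if $\J\subseteq\mathcal S$ and $0$ otherwise. These sixteen vectors form a basis of $\mathbb R^{16}$. Hence there are small $c_{\mathcal S}>0$ for which $b+\sum c_{\mathcal S}b^{\mathcal S}$ is rational and satisfies \eqref{eq:ing}. Let $a$ be this vector times a common denominator $d$. Take the product of $dm$ copies of $PGL_2(\mathbb F_5)$ and $\lfloor dmc_{\mathcal S}\rfloor$ copies of each $\mathbb Z_2$.
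\end{proof}

\subsection{Five Permutations}

Let $\Gamma$ be the group with generators $\sigma,\tau,\theta,\rho,\delta$ and relations
\begin{equation}\label{eq:rel}
\begin{gathered}
\theta=\sigma^{-1}\tau\sigma,\qquad \tau^2=1,\qquad [\tau,\theta]=[\tau,\rho]=[\tau,\delta]=1,\\
[\rho,\sigma^2]=1,\qquad \rho\theta\rho^{-1}=\sigma^{-2}\theta\sigma^2,\qquad \delta\sigma=\sigma^2\delta .
\end{gathered}
\end{equation}
Let $B$ be the largest even integer at most $\frac12\log t$, and let $\Theta=\{0,1\}^{\mathbb Z_B}\times\mathbb Z_B$. A point of $\Theta$ is a ring of $B$ bits with a head at some position $i$. Define permutations of $\Theta$ as follows.
\begin{itemize}
\item $\sigma$ moves the head to $i+1$.
\item $\tau$ flips the bit at $i$, and $\theta$ flips the bit at $i+1$.
\item $\rho$ moves the bit at $j$ to $j+2$, for every $j\not\equiv i\pmod 2$.
\item $\delta$ moves the head and all bits by the shuffle that sends $j$ to $2j$ for $0\le j<B/2$, and to $2j-B+1$ for $B/2\le j<B$.
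\end{itemize}
All relations in \eqref{eq:rel} hold exactly, except the last, which fails for two head positions.

Split $\Theta$ into $\Theta_1$ and $\Theta_2$ according to the bit under the head. Each half has $M=B2^{B-1}=O(\sqrt t\log t)$ points. Let $\mathcal A$ be the set of words of length at most $5$ in the generators and their inverses, including the empty word $1$. We call $1,\theta^{\pm1},\rho^{\pm1},\delta^{\pm1}$ \emph{straight}, since they preserve both halves. We call $\tau^{\pm1}$ \emph{crossed}, since they exchange the halves.

If $\alpha,\beta,\zeta\in\mathcal A$ and $\beta\alpha=\zeta$ in $\Gamma$, then the permutations $\beta\alpha$ and $\zeta$ differ on an $O(1/B)$ fraction of $\Theta$. Call the points where some such pair differs, and their images under words of $\mathcal A$, \emph{exceptional}. They too form an $O(1/B)$ fraction.

\subsection{The Instance}

Take $F$ from Lemma~\ref{lem:ing} with $m=\lfloor t/M\rfloor$, and put $g=a_\emptyset$. Let $H=H_1\times\dots\times H_6$, where $H_c=F^{\Theta_1}$ for odd $c$ and $H_c=F^{\Theta_2}$ for even $c$. Then $\log|H_c|=gt+O(M)$. The coordinate sets $\{1,2\},\{3,4\},\{5,6\}$ are called \emph{blocks}. Each block carries a copy of $F^\Theta$, on which words act as automorphisms. We write $u_I$ for the part of $u$ in a coordinate set $I$.

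Let $\mathcal L$ be the following list of subgroups of $H$.
\begin{enumerate}
\item $H$ itself.
\item The \emph{graphs} $L(\alpha;I,J)=\{u:u_J=\alpha(u_I)\}$, for $\alpha\in\mathcal A$ and distinct blocks $I,J$. If $\alpha$ is straight or crossed, this equation splits into two equations between single coordinates. We then also include the two graphs that they define.
\item The \emph{triples} $L(\alpha;I,J)\cap L(\beta;J,J')$, for $\alpha,\beta\in\mathcal A$ and distinct blocks $I,J,J'$.
\item For $\J\ne\emptyset$, the subgroup $L_\J=F_\J^{\Theta_1}$ of $H_1$, trivial in the other coordinates.
\end{enumerate}
Each has $\log|L|=d_Lt+O(M)$ for an integer $d_L$ independent of $t$. A graph from $I$ to $J$ has $d_L=(6-|I|)g$, a triple has $d_L=2g$, and $L_\J$ has $d_L=a_\J$.

Put $\omega_0=18g$. Encode $X$ injectively as three elements $x,y,z\in H$ and a remainder of $O(M)$ bits. Put $u=xy$, $v=yz$ and $w=xyz$. The variables of our system $\mathcal D$ are:
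\begin{itemize}
\item the six coordinates of each of $x,y,z,u,v,w$, of width $g$;
\item for each $L\in\mathcal L$, the cosets $yL$ and $uL$, of width $6g-d_L$;
\item for each $L\in\mathcal L$, the positions of $y$ and $u$ within these cosets, of width $d_L$.
\end{itemize}
The helper consists of the remainder and the values of $x,y,z$ at the exceptional points of all blocks. It has $O(t/\log t)$ bits. The rules of $\mathcal D$ are all dependencies among these variables that hold, given the helper, for all large $t$. We use only the following ones.
\begin{enumerate}
\item[(R1)] $(x,y,z)$ determines all variables. In each coordinate, any two members of $(x,y,u)$ determine the third. The same holds for $(y,z,v)$, $(u,z,w)$ and $(x,v,w)$.
\item[(R2)] Each of $y,u$ determines, and is determined by, its $L$-coset and its position. Also $(x,yL)$ determines $uL$.
\item[(R3)] $uL$ determines $uL'$ if $L\subseteq L'$, and $(uL_j)_{j\in\J}$ determines $uL_\J$. If $\beta\alpha=\zeta$ in $\Gamma$, the coset of $u$ for the triple $L(\alpha;I,J)\cap L(\beta;J,J')$ determines $uL(\zeta;I,J')$.
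\item[(R4)] For a graph $L$ from $I$ to $J$, $(uL,u_I)$ determines $u_J$. For a triple $L$ as above, $(uL,u_I)$ determines $u$. The coset $uL_\J$ determines $u_2,\dots,u_6$.
\end{enumerate}
For the rules about graphs, note that $uL(\alpha;I,J)$ is equivalent to $u_J\alpha(u_I)^{-1}$. Only the last rule in (R3) needs the helper.

Let $\mathcal I=\mathcal I_{\mathcal D}$. Lemma~\ref{lem:red}(b) proves Theorem~\ref{th:main}(a). By Lemma~\ref{lem:red}(a), part (b) follows from the next proposition.

\begin{proposition}\label{prop}
For large $t$, every $(t,K)$-solution of $\mathcal D$ has $K=\Omega(t/(\log t)^6)$.
\end{proposition}

\section{Proof of the Lower Bound}

Fix a $(t,K)$-solution $\Omega$. From now on, $x,y,u,yL,\dots$ denote values of variables in $\Omega$, which are initially just labels. Put $h_L=d_Lt$ and $h=6gt$.

\subsection{Metric Groups}

A \emph{metric group} is a group with a bi-invariant metric $d$, which may take the value $\infty$. A set is \emph{separated} if its distinct points are at distance at least $1$. A \emph{partial Latin square} is a partial operation $X\times Y\to U$ that is injective in each argument. An \emph{octahedron} is an ordered pair of rectangles $\{x,x'\}\times\{y,y'\}$ of defined cells that carry the same labels in corresponding positions. Degenerate rectangles are allowed.

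\begin{theorem}[{Gowers and Long \cite[Theorem 1.9]{GL}}]\label{th:GL}
Let $|X|=|Y|=|U|=Q$, and let a partial Latin square on these sets have at least $\epsilon Q^5$ octahedra. For every positive integer $b$, there are a set of its cells of density at least $\epsilon^{b^{25b}}$, and embeddings of $X,Y,U$ as separated subsets of a metric group, such that $d(xy,u)\le1/b$ whenever one of these cells $(x,y)$ has label $u$.
\end{theorem}

Put $r=1/b$. We write $a\approx a'$ if $d(a,a')\le Cr$. Here $C$ depends on the place in the proof but not on $r$. Only finitely many such constants occur, and we fix $r$ so small that always $Cr<1/10$. Constants in $O(K)$ may depend on $r$. Products of metric groups carry the maximum metric.

We write $\ent W\lesssim s$ if $W$ is covered by $2^{s+O(K)}$ balls of radius $Cr$. Equivalently, for a suitable $C$, every subset of $W$ with pairwise distances above $Cr$ has at most $2^{s+O(K)}$ points. We call such subsets \emph{sparse}, with $C$ taken large enough for the coverings in use. By bi-invariance, bounds on $\ent$ add under products of sets. We also need Ruzsa's covering argument:
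\begin{itemize}
\item[(Cov)] If $V$ is separated and $\ent WV\lesssim s$, there is $T\subseteq W$ with $|T|\le2^{s+O(K)}/|V|$ such that every point of $W$ is $\approx$ a point of $TVV^{-1}$.
\end{itemize}
To see this, choose $T$ maximal so that the sets $aV$, $a\in T$, are at mutual distance above $Cr$.

The next lemma is a metric form of the Balog--Szemer\'edi--Gowers theorem. Its proof follows \cite{Tao}.

\begin{lemma}\label{lem:bsg}
Let $X,Y,U$ be separated sets of at most $2^{s+O(K)}$ points each, with at least $2^{2s-O(K)}$ triples satisfying $xy\approx u$. Then some $Y_0\subseteq Y$ has $|Y_0|\ge2^{s-O(K)}$ and $\ent(Y_0^{-1}Y_0)^{20}\lesssim s$.
\end{lemma}
\begin{proof}
Join $x$ to $y$ if they lie in a common triple. By \cite[Corollary 6.20]{TV}, there are $X'\subseteq X$ and $Y'\subseteq Y$ of size at least $2^{s-O(K)}$ such that each $(x,y)\in X'\times Y'$ is joined by at least $2^{2s-O(K)}$ paths of length three. Distinct paths give distinct triples in $U^3$ with $xy\approx u_1u_2^{-1}u_3$. Hence $\ent X'Y'\lesssim s$. Next, $y^{-1}y'=(xy)^{-1}(xy')$, and distinct $x\in X'$ give distinct pairs of covering balls. Hence $\ent Y'^{-1}Y'\lesssim s$.

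By Cauchy--Schwarz, at least $2^{3s-O(K)}$ quadruples in $Y'$ satisfy $y_1^{-1}y_2\approx y_3^{-1}y_4$, that is, $y_3y_1^{-1}\approx y_4y_2^{-1}$. Any three members determine the fourth. So there are $y_0\in Y'$ and $Y_0\subseteq Y'$, with $|Y_0|\ge2^{s-O(K)}$, such that for each $y\in Y_0$ there are at least $2^{s-O(K)}$ pairs $p,p'\in Y'$ with $yy_0^{-1}\approx pp'^{-1}$.

A point of $(Y_0^{-1}Y_0)^{20}$ has the form $y_0^{-1}b_1\cdots b_{40}y_0$, where each $b_i$ has this many representations $b_i\approx p_ip_i'^{-1}$. It is therefore
$$\approx(y_0^{-1}p_1)(p_1'^{-1}p_2)\cdots(p_{40}'^{-1}y_0).$$
Given the $b_i$, the $41$ balls containing these factors determine $p_1,p_1',p_2,\dots$ in turn. So each point accounts for $2^{40s-O(K)}$ of the $2^{41s+O(K)}$ sequences of balls. Distinct points of a sparse set account for different sequences.
\end{proof}

\subsection{From a Solution to Rough Subgroups}

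\begin{lemma}\label{lem:Z}
There are a metric group $G=G_1\times\dots\times G_6$, a set $Z\subseteq G$ containing $1$, and a partition of $Z$ into \emph{$L$-classes} for each $L\in\mathcal L$, with the following properties.
\begin{enumerate}
\item[(i)] Each projection $Z_c$ is separated and $|Z_c|\le2^{gt}$. There is only one $H$-class.
\item[(ii)] Each $L$-class has between $2^{h_L-O(K)}$ and $2^{h_L}$ points. Rules (R3) and (R4) hold for $u\in Z$, with classes in place of cosets.
\item[(iii)] The set $\Lambda_L=\{z^{-1}z':z,z'\text{ in one $L$-class}\}$ satisfies $\ent\Lambda_L^{20}\lesssim h_L$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the groups.} Fix a coordinate $c$, suppress it from the notation, and put $Q=2^{gt}$. Delete the tuples whose cell $(x,y)$ lies in fewer than $|\Omega|/(2Q^2)$ tuples. By (R1), the cells form a partial Latin square with labels $u$, and at least $2^{-O(K)}Q^3$ triples $(x,v,z)$ occur.

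By Cauchy--Schwarz, at least $2^{-O(K)}Q^5$ choices of $(v,x,x',z,z')$ are such that all four triples in $\{x,x'\}\times\{v\}\times\{z,z'\}$ occur. Fix $z$ so that $2^{-O(K)}Q^4$ choices remain. Each gives a different rectangle $(x,x',y,y')$, where $y$ is determined by $(v,z)$ and $y'$ by $(v,z')$. Let $u_{11},u_{12},u_{21},u_{22}$ be its labels. Let $w,w'$ be determined by $(x,v)$ and $(x',v)$. Then $(u_{11},z)$ determines $w$, $(u_{12},w)$ determines $z'$, $(u_{21},z)$ determines $w'$, and $(z',w')$ determines $u_{22}$. So these rectangles have at most $Q^3$ labelings, and they yield $2^{-O(K)}Q^5$ octahedra.

Apply Theorem~\ref{th:GL} to get $G_c$, and keep the tuples in the selected cells. They form a $2^{-O(K)}$ fraction of $\Omega$. After treating the six coordinates in turn, we have a set $\mathcal E$ of $2^{2h-O(K)}$ triples $(x,y,u)$ in $G$ with $xy\approx u$.

\emph{Step 2: the classes.} We treat each $L$ in turn, keeping $|\mathcal E|\ge2^{2h-O(K)}$. By (R2), the values of $y$ split into at most $2^{h-h_L}$ classes of size at most $2^{h_L}$, and so do those of $u$. Delete rare values of $u$ to get $\mathcal E'$, in which every $u$ lies in at least $2^{h-O(K)}$ triples. Delete rare values of $y$ from $\mathcal E'$ in the same way to get $\mathcal E''$. Choose a class $Y$ of values of $y$ that accounts for $2^{h+h_L-O(K)}$ triples of $\mathcal E''$.

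Consider any set $\mathcal T$ of $2^{h+h_L-O(K)}$ triples with $y\in Y$. Call $x$ \emph{heavy} if it lies in at least $|\mathcal T|/2^{h+1}$ of them. Heavy values account for at least half of $\mathcal T$. By (R2), the triples with a given $x$ have $u$ in a single class, and each class receives at most $2^{2h_L}$ triples. Hence at least $2^{h-h_L-O(K)}$ classes each receive $2^{2h_L-O(K)}$ triples with heavy $x$. Each of these classes involves at most $2^{h_L+O(K)}$ heavy values.

Apply this first to all triples of $\mathcal E''$ with $y\in Y$. Using one of the resulting classes, Lemma~\ref{lem:bsg} gives $Y_0\subseteq Y$. Apply it again to the triples of $\mathcal E''$ with $y\in Y_0$. In each resulting class, keep only the values $u$ that occur in $\mathcal T$ with one fixed heavy $x$, and discard all other classes. This keeps $2^{h-O(K)}$ values of $u$. Let the new $\mathcal E$ be the triples of $\mathcal E'$ with these values. If two kept values $u,u'$ share a class, then $u^{-1}u'$ is $\approx$ a point of $Y_0^{-1}Y_0$. This gives (iii).

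Finally, let $Z$ be the set of surviving values of $u$, so that $|Z|\ge2^{h-O(K)}$. Repeatedly delete any $L$-class with fewer than $2^{h_L-C'K}$ remaining points. For large $C'$, this removes at most half of $Z$ in total. A left translation puts $1$ in $Z$.
\end{proof}

Let $C_L\subseteq\Lambda_L$ be the class of $1$. Note that $|Z_c|\ge2^{gt-O(K)}$, and that
\begin{equation}\label{eq:proj}
\ent(\Lambda_H^{19})_c\lesssim gt .
\end{equation}
Indeed, let $V$ be a largest fiber of $Z\to Z_c$, so that $|V|\ge2^{5gt-O(K)}$. If the $c$-parts of $W\subseteq\Lambda_H^{19}$ are distinct and sparse, then $WV$ is a sparse subset of $\Lambda_H^{20}$ with $|W||V|$ points.

\subsection{Rough Automorphisms}

We will compose a growing number of maps. To keep metric errors from accumulating, we first replace the metric by a coloring.

Put $A_c=Z_cZ_c^{-1}$, a set of size $2^{O(t)}$ containing $Z_c$. Choose a maximal sparse subset of $A_cA_c^{-1}$ and call its points \emph{colors}. For $p,p'\in A_c$, let $\chi(p,p')$ be a color with $\chi(p,p')\approx pp'^{-1}$. A ball of radius $1/10$ contains only $2^{O(K)}$ colors. This follows from \eqref{eq:proj}, since multiplying these colors on the left by $Z_c$ gives distinct points of a sparse set. Thus, up to $O(K)$, the logarithm of the number of colors of a family of pairs equals $\ent$ of the set of quotients $pp'^{-1}$.

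We color products of the sets $A_c$ coordinatewise, and write $A_I=\prod_{c\in I}A_c$. For maps between such products, define the \emph{distance} and the \emph{defect} by
\begin{align*}
D(f,f')&=\log|\{\chi(f(a),f'(a)):a\text{ in the domain}\}|,\\
\df(f)&=\max_\kappa\log|\{\chi(f(a),f(a')):\chi(a,a')=\kappa\}|.
\end{align*}
Put $\|f\|=D(f,\id)$. On products of $O(N)$ factors, the following hold.
\begin{enumerate}
\item[(D1)] $D(f,f)=O(NK)$. Symmetry and the triangle inequality hold for $D$ up to $O(NK)$.
\item[(D2)] $D(f_1ff_2,f_1f'f_2)\le D(f,f')+\df(f_1)$, and $\df(ff')\le\df(f)+\df(f')$.
\item[(D3)] Distance and defect add over the factors of product maps. Permuting identical factors has defect $0$.
\end{enumerate}
Here (D1) follows from the bound on colors in a ball, while (D2) and (D3) follow from the definitions.

Call $W$ \emph{negligible} if $\ent W\lesssim0$. Write $a\sim a'$ if $aa'^{-1}$ lies in a negligible set that does not depend on the points under discussion. This relation is symmetric and may be chained a bounded number of times. It is preserved by a common right factor. If $f(a)\sim f'(a)$ for all $a$, then $D(f,f')=O(K)$.

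By (Cov) and \eqref{eq:proj}, every point of $(\Lambda_H^{6})_c$ is $\sim$ a point of $A_c$. So for $p,p'\in A_c$ we can choose a \emph{right translation}
$$R_{p,p'}:A_c\to A_c,\qquad R_{p,p'}(a)\sim ap^{-1}p',$$
with $R_{p,p}=\id$. Its defect is $O(K)$, since the right factor cancels in a quotient. On products, we define $R_{p,p'}$ coordinatewise.

Let $L$ be a graph from $I$ to $J$. A map $f:A_I\to A_J$ \emph{represents} $L$ if for each $p$ there is $\xi\in\Lambda_L^2$ with $p\sim\xi_I$ and $f(p)\sim\xi_J$.

\begin{lemma}\label{lem:graph}
Let $L$ be a graph from $I$ to $J$.
\begin{enumerate}
\item[(i)] Every $p\in A_I$ satisfies $p\sim\xi_I$ for some $\xi\in C_LC_L^{-1}$. In particular, $L$ has a representing map.
\item[(ii)] If $\xi\in\Lambda_L^8$ and $\xi_I$ ranges over a negligible set, then so does $\xi_J$.
\item[(iii)] If $f$ represents $L$, $\xi\in\Lambda_L^6$ and $p\sim\xi_I$, then $f(p)\sim\xi_J$.
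\end{enumerate}
\end{lemma}
\begin{proof}
By (R4), points of $C_L$ with the same $I$-part have the same $J$-part. Hence $|(C_L)_I|\ge2^{|I|gt-O(K)}$, and (Cov) gives the first claim of (i). For the second, set $f(p)=\xi_J\in A_J$.

For (ii), it suffices to bound a set $W\subseteq\Lambda_L^8$ whose $I$-parts lie in one covering ball and whose $J$-parts are distinct and sparse. Let $V\subseteq C_L$ contain one point for each $I$-part. Let $V'$ be a largest fiber of $C_L\to(C_L)_I$. Then $|V||V'|\ge|C_L|$. If two products in $VWV'$ are within distance $Cr$, their $I$-parts show that the first factors agree. Their $J$-parts then show that the second factors agree, and so the third factors agree too. As $VWV'\subseteq\Lambda_L^{10}$, we get $|W|\le2^{O(K)}$.

For (iii), let $\xi'$ be the point attached to $p$ by $f$, and apply (ii) to $\xi'\xi^{-1}$.
\end{proof}

\begin{lemma}\label{lem:maps}
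Let $A=A_1\times A_2$. There are maps $\phi_\alpha:A\to A$, for $\alpha\in\mathcal A$, with the following properties.
\begin{enumerate}
\item[(i)] $\df(\phi_\alpha)=O(K)$.
\item[(ii)] $\|\phi_1\|=O(K)$, and $D(\phi_\beta\phi_\alpha,\phi_\zeta)=O(K)$ whenever $\beta\alpha=\zeta$ in $\Gamma$.
\item[(iii)] $\phi_\alpha(a_1,a_2)$ has the form $(\phi'(a_1),\phi''(a_2))$ for straight $\alpha$, and $(\phi'(a_2),\phi''(a_1))$ for crossed $\alpha$.
\item[(iv)] For each $\alpha$, the points of $A$ can be given $2^{O(K)}$ labels so that, whenever $p,p'$ have the same label,
$$D(\phi_\alpha R_{p,p'},\,R_{\phi_\alpha(p),\phi_\alpha(p')}\phi_\alpha)=O(K).$$
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that any map $f$ representing a graph $L$ has the properties in (i) and (iv). Let $\xi,\xi'$ be attached to $p,p'$. Given $\chi(p,p')$, the point $(\xi\xi'^{-1})_I$ lies in a negligible set. By Lemma~\ref{lem:graph}(ii), so does $(\xi\xi'^{-1})_J$, and hence so does $f(p)f(p')^{-1}$. This bounds the defect.

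Label $p$ by the covering balls that contain $p\xi_I^{-1}$ and $f(p)\xi_J^{-1}$. Equal labels give $p^{-1}p'\approx(\xi^{-1}\xi')_I$ and $f(p)^{-1}f(p')\approx(\xi^{-1}\xi')_J$. If $\xi''$ is attached to $a$, then $R_{p,p'}(a)\sim(\xi''\xi^{-1}\xi')_I$. By Lemma~\ref{lem:graph}(iii),
$$f(R_{p,p'}(a))\sim(\xi''\xi^{-1}\xi')_J\sim R_{f(p),f(p')}(f(a)).$$
By (D2), both properties pass to compositions of two such maps.

Number the blocks $1,2,3$, and let $f_\alpha^{ij}$ represent the graph of $\alpha$ from block $i$ to block $j$. For straight or crossed $\alpha$, take the product of maps representing the two single-coordinate graphs. This product represents the block graph, by (R3) and Lemma~\ref{lem:graph}(i),(iii). Put $\phi_\alpha=f_1^{21}f_\alpha^{12}$. Then (i), (iii) and (iv) hold.

Suppose $\beta\alpha=\zeta$, let $i,j,l$ be distinct, and let $L$ be the corresponding triple. By (R4), $C_L$ projects injectively to block $i$. By (Cov), each $p$ is therefore $\sim$ the $i$-block of some $\xi\in C_LC_L^{-1}$. By (R3), $\xi$ lies in $\Lambda^2$ for all three graphs involved. Lemma~\ref{lem:graph}(iii) now gives $f_\beta^{jl}f_\alpha^{ij}(p)\sim f_\zeta^{il}(p)$. Similarly $f_1^{21}f_1^{12}(p)\sim p$, since these two maps represent the same subgroup. Up to distance $O(K)$, we may thus rewrite
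$$\phi_\beta\phi_\alpha=f_1^{21}f_\beta^{12}f_1^{21}f_\alpha^{12}\ \to\ f_1^{21}f_\beta^{12}f_1^{31}f_1^{23}f_\alpha^{12}\ \to\ f_1^{21}f_\beta^{32}f_\alpha^{13}\ \to\ f_1^{21}f_\zeta^{12}=\phi_\zeta .$$
\end{proof}

\subsection{Few Elements Are Nearly Central}

In an exact group, the norm $\|R_{p,p'}\|$ would be the logarithm of the size of the conjugacy class of $p^{-1}p'$. We use \eqref{eq:ing} to show that it is almost always large. Let $\nu$ be the distribution of $(z_1,z_2)\in A$ for uniform $z\in Z$.

\begin{lemma}\label{lem:central}
There is a constant $\gamma>0$ such that, if $K\le\gamma t$, then for every $p$ in the support of $\nu$,
$$\nu\{p':\|R_{p,p'}\|\le\gamma t\}\le2^{-\gamma t}.$$
\end{lemma}
\begin{proof}
All bounds above remain valid when $K$ is increased, so in this proof we put $K=\gamma t$. Write $\Lambda_j$ and $h_\J$ for $\Lambda_{L_j}$ and $h_{L_\J}$. By (R4), we may regard $\Lambda_j$ as a subset of $G_1$.

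We first claim that, for $\J\neq\emptyset$,
\begin{equation}\label{eq:int}
\ent\{\xi\in\Lambda_H^4:\ \xi\text{ is $\approx$ a point of }\Lambda_j^4\text{ for each }j\in\J\}\lesssim h_\J .
\end{equation}
Let $W$ be a sparse subset of this set. Since $ZW\subseteq\Lambda_H^5$, some covering ball contains $z\xi$ for at least $2^{-O(K)}|W|$ pairs $(z,\xi)\in Z\times W$. These pairs have distinct $z$. Fix one of them, $(z^*,\xi^*)$. For each of the pairs and each $j\in\J$, every point of the $L_j$-class of $z$ is $\approx$ a point of $z^*\Lambda_j^9$. By Lemma~\ref{lem:Z}(ii),(iii), only $2^{O(K)}$ classes can have this property. By (R3), the points $z$ lie in $2^{O(K)}$ classes of $L_\J$. This proves \eqref{eq:int}.

Now suppose the lemma fails at $p$. Let $Z'$ be the set of $z\in Z$ with $\|R_{p,(z_1,z_2)}\|\le K$, so that $|Z'|\ge2^{h-O(K)}$. Call $b\in G_1$ \emph{nearly central} if $\{aba^{-1}:a\in(\Lambda_H)_1\}$ is negligible. For $z\in Z'$, the element $b=p_1^{-1}z_1$ is nearly central. Indeed, $aba^{-1}\sim R_{p_1,z_1}(a)a^{-1}$ for $a\in A_1$, and every point of $(\Lambda_H)_1$ is $\sim$ a point of $A_1$. Bounded products of nearly central elements and their inverses are nearly central.

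Choose $z^*\in Z'$ whose $L_\J$-class meets $Z'$ in at least $2^{h_\J-O(K)}$ points, for each $\J\in\{12,13,14,23,24\}$. Let $V_\J$ be this intersection multiplied on the left by $(z^*)^{-1}$. Then $V_{ij}\subseteq\Lambda_i\cap\Lambda_j$ is separated and consists of nearly central elements. We estimate the set
$$P=V_{13}V_{23}V_{24}^{-1}V_{14}^{-1}$$
in two ways.

By (Cov), each point of $V_{23}V_{24}^{-1}$ is $\approx be$, with $e\in V_{12}V_{12}^{-1}$ and $b$ one of $2^{h_2-h_{12}+O(K)}$ nearly central elements. For $a\in V_{13}$ and $a'\in V_{14}$, we have
$$abea'^{-1}=(aba^{-1})(aea'^{-1}),$$
and the last factor lies in $\Lambda_1^4$. Hence $\ent P\lesssim h_1+h_2-h_{12}$.

Next, count the quadruples $(a,b,a',b')\in V_{13}\times V_{23}\times V_{14}\times V_{24}$ with $(ab)(a'b')^{-1}$ in one covering ball. Compare each with a fixed one, marked by the subscript $0$. Then $(a_0b_0)^{-1}ab\approx(a_0'b_0')^{-1}a'b'$, where the two sides lie in $\Lambda_3^4$ and $\Lambda_4^4$. By \eqref{eq:int}, the pair $(ab,a'b')$ lies in one of $2^{h_{34}+O(K)}$ pairs of balls.

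If $ab\approx\tilde a\tilde b$, then $\tilde a^{-1}a\approx\tilde bb^{-1}$, where the left side lies in $\Lambda_1^2\cap\Lambda_3^2$ and the right side in $\Lambda_2^2$. So by \eqref{eq:int}, each ball allows at most $2^{h_{123}+O(K)}$ pairs $(a,b)$. Likewise, it allows at most $2^{h_{124}+O(K)}$ pairs $(a',b')$. Comparing with the total number of quadruples gives
$$h_{13}+h_{23}+h_{14}+h_{24}-h_{34}-h_{123}-h_{124}\le h_1+h_2-h_{12}+O(K).$$
Since $h_\J=a_\J t$, \eqref{eq:ing} yields $t\le O(\gamma t)$. This is false for small $\gamma$.
\end{proof}

\subsection{Counting}

We can now prove Proposition~\ref{prop}. Let $C_1$ be a constant with $\|f\|\le C_1t$ for every $f:A\to A$. Let $m\ge8C_1/\gamma$ be a fixed power of two, and put $\varrho=1/(8m)$. Let $N=2^k$ be the least power of two above $C_2t^2$, where the constant $C_2$ is chosen below. Thus $k=\Theta(\log t)$. Suppose, for a contradiction, that $k^6K\le c_1t$ for a sufficiently small constant $c_1$.

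We work on $A^N$, whose factors, called \emph{letters}, are indexed by $\mathbb F_2^k$. A generator $\alpha$, or its inverse, now also denotes the map $\phi_\alpha$, applied either to a single letter or to every letter. A word denotes the composition of these maps. By Lemma~\ref{lem:maps}(ii), each relation in \eqref{eq:rel} and each cancellation $\alpha\alpha^{-1}=1$ holds on $A^N$ up to distance $O(NK)$.

All compositions below have $O(k^2)$ factors, each of defect $O(NK)$. By (D2), applying one relation inside such a composition moves it by $O(k^2NK)$. We write $f\simeq f'$ if $D(f,f')=O(k^6NK)$, which allows $O(k^4)$ applications. For maps of a single letter, we use the same notation with $N$ replaced by $1$. By (D1) and (D2), conjugation by a composition that has a two-sided inverse up to $\simeq$ preserves norms up to the same error.

\emph{Step 1: a controlled shift.} Put $\tau_j=\sigma^{-j}\tau\sigma^j$, so that $\tau_1=\theta$ in $\Gamma$. Using $O(|j|+1)$ relations and cancellations, we can derive $\rho\tau_j\rho^{-1}=\tau_{j+2}$ for odd $j$, and $\delta\tau_j\delta^{-1}=\tau_{2j}$ for all $j$. Hence, for $0<|j|\le k$ with $j=2^s(2i+1)$,
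\begin{equation}\label{eq:tau}
\tau_j=\delta^s\rho^i\theta\rho^{-i}\delta^{-s}
\end{equation}
has a derivation of $O(k^2)$ steps through words of length $O(k)$. The right side is a product of straight letters of the generating set, all of which commute with $\tau$. So commuting $\tau_i$ with $\tau_j$, for $1\le i<j\le k$, also takes $O(k^2)$ steps. For $a\in\mathbb F_2^k$, put $\tau^a=\tau_1^{a_1}\cdots\tau_k^{a_k}$. Then
\begin{equation}\label{eq:add}
\tau^a\tau^{a'}\simeq\tau^{a+a'} .
\end{equation}

Let $U_a$ move letter $i$ to position $i+a$. Let $P_j$ move only the $A_2$-component of letter $i$ to position $i+e_j$, where $e_j$ is the $j$th unit vector. The maps $U_a$ commute exactly with all generators and all $P_j$. By Lemma~\ref{lem:maps}(iii), straight generators commute exactly with $P_j$, while $\tau P_j=U_{e_j}P_j\tau$.

Put $\Phi_j=\sigma^{-j}P_j\sigma^j$ and $\Phi=\Phi_k\cdots\Phi_1$. The product $\tau_i\Phi_j$ rewrites to $\sigma^{-j}\tau_{i-j}P_j\sigma^j$. By \eqref{eq:tau}, in $O(k^2)$ steps it becomes $\Phi_j\tau_i$ if $i\ne j$, and $U_{e_j}\Phi_j\tau_j$ if $i=j$. At most $k^2$ such moves give
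\begin{equation}\label{eq:shift}
\Phi\tau^a\simeq U_a\tau^a\Phi .
\end{equation}
Reversing the word for $\Phi$ and inverting its generators gives a two-sided inverse $\Phi^-$ up to $\simeq$.

\emph{Step 2: encoding sets.} Let $S\subseteq\mathbb F_2^k$ have size $\varrho N$. Choose $p,p'\in A^N$ independently, with independent $\nu$-distributed letters in $S$ and a fixed letter elsewhere. Evaluating $\Phi$ at a point produces $O(k^2N)$ labels from Lemma~\ref{lem:maps}(iv). By Cauchy--Schwarz, all labels of $p$ and $p'$ agree with probability at least $2^{-O(k^2NK)}$.

By Lemma~\ref{lem:central}, the probability that $\|R_{p_i,p_i'}\|\le\gamma t$ for at least half of the $i\in S$ is at most $2^{|S|}2^{-\gamma t|S|/2}$. This is smaller. So we can fix $p,p'$ with equal labels and with $\|R_{p_i,p_i'}\|>\gamma t$ for at least half of the $i\in S$.

Put $R^S=R_{p,p'}$ and $Y^S=R_{\Phi(p),\Phi(p')}$. Both act letter by letter, and $R^S_i=\id$ for $i\notin S$. Applying Lemma~\ref{lem:maps}(iv) to each factor of $\Phi$ gives
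\begin{equation}\label{eq:RY}
\Phi R^S\simeq Y^S\Phi .
\end{equation}
Here the factors $P_j$ cause no error, because right translations are defined coordinatewise.

Define the single-letter maps $\psi_i^S=\tau^iY_i^S\tau^i$. They belong to a set $\mathcal X$ of at most $N|A|^2=2^{O(t)}$ maps, independent of $S$. Let $\nu_S$ be the distribution of $\psi_i^S$ for uniform $i$. For sets $S_1,\dots,S_m$ of size $\varrho N$, put
$$\Psi(S_1,\dots,S_m)=\mathbb E\,\|\psi_1\cdots\psi_m\|,\qquad\psi_l\text{ drawn independently from }\nu_{S_l}.$$

\emph{Step 3: evaluating $\Psi$.} For $a_1,\dots,a_m\in\mathbb F_2^k$, let $W=\prod_{l=1}^m\tau^{a_l}R^{S_l}\tau^{a_l}$. By \eqref{eq:shift} and \eqref{eq:RY},
$$\Phi W\Phi^-\simeq\prod_{l=1}^mU_{a_l}\tau^{a_l}Y^{S_l}\tau^{a_l}U_{a_l}.$$
The right side acts letter by letter. By \eqref{eq:add}, its $i$th component is
$$\prod_l\tau^{a_l}Y^{S_l}_{i+a_l}\tau^{a_l}\simeq\tau^i\Big(\prod_l\psi^{S_l}_{i+a_l}\Big)\tau^i .$$
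Take norms, use (D3), and average over independent uniform $a_l$. This gives
$$\Psi(S_1,\dots,S_m)=\frac1N\sum_i\mathbb E\,\|W_i\|\pm O(k^6K).$$
If $i$ lies in none of the sets, then $\|W_i\|=O(k^6K)$. If $i$ lies in $S_l$ only, then $\|W_i\|=\|R_i^{S_l}\|\pm O(k^6K)$. Consequently,
\begin{equation}\label{eq:same}
\Psi(S,\dots,S)\le C_1\varrho t+O(k^6K).
\end{equation}
Suppose instead that the sets $S_l$ have pairwise intersections of size at most $2\varrho^2N$. Each then contains at least $\varrho N/2-2m\varrho^2N=\varrho N/4$ indices that lie in no other set and have norm above $\gamma t$. Thus
\begin{equation}\label{eq:diff}
\Psi(S_1,\dots,S_m)\ge m\varrho\gamma t/4-O(k^6K)\ge2C_1\varrho t-O(k^6K).
\end{equation}

\emph{Step 4: short descriptions.} Fix all but one of the arguments of $\|\psi_1\cdots\psi_m\|$ in $\mathcal X$. This gives $2^{O(t)}$ functions from $\mathcal X$ to $[0,C_1t]$. By Hoeffding's inequality and a union bound, for each $S$ there is a list of $O(t)$ elements of $\mathcal X$ on which each of these functions has an average within $C_1\varrho t/(8m)$ of its $\nu_S$-mean. There are only $2^{O(t^2)}$ possible lists.

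Two independent random sets of size $\varrho N$ share more than $2\varrho^2N$ points with probability $2^{-\Omega(N)}$. So there is a family of $2^{\Omega(N)}$ such sets with pairwise intersections of size at most $2\varrho^2N$. If $C_2$ is large, some $m$ members $S_1,\dots,S_m$ of the family have the same list. Replacing the distributions by this list, one argument at a time, shows that
$$|\Psi(S_1,\dots,S_m)-\Psi(S_1,\dots,S_1)|\le C_1\varrho t/4 .$$
For small $c_1$, this contradicts \eqref{eq:same} and \eqref{eq:diff}. Proposition~\ref{prop} and Theorem~\ref{th:main} follow. \qed

\section{Applications}

\subsection{Block Length in Index Coding and Network Coding}

\begin{corollary}\label{cor:block}
For the instance $\mathcal I$ and every $q$, $\lambda(n,q)\to\mu$ as $n\to\infty$. For all sufficiently small $\epsilon>0$, every $(n,q)$ index code of rate at most $\mu+\epsilon$ has $n\log q\ge\exp(\Omega(\epsilon^{-1/6}))$. Binary codes of this rate exist with $n\le\exp(O(1/\epsilon))$.
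\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main}. A code with $t<t_0$ can be repeated until $t_0\le t<2t_0$ without changing its rate, so such codes are excluded for small $\epsilon$.
\end{proof}

Theorem~\ref{th:main}(b) also applies to uniform messages and any fixed error probability below one. Such codes need $\mu t+\Omega(t/(\log t)^6)$ broadcast bits. Thus this instance has no second-order term of order $\sqrt t$, or of any order $t^{1-\kappa}$ with $\kappa>0$.

Now consider network codes with $n$ symbols per message and $n'$ symbols per edge. Their rate is $n/n'$, and the coding capacity is the supremum of the rates of codes that meet all demands.

\begin{corollary}
There is a fixed acyclic network with unit-capacity edges and coding capacity $1$ in which, for all sufficiently small $\epsilon>0$, every code of rate at least $1-\epsilon$ has messages of $\exp(\Omega(\epsilon^{-1/6}))$ bits.
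\end{corollary}
\begin{proof}
Use the standard network of an index coding instance. Join the source of each message to a first relay and to the clients that know the message. Join the first relay to a second one by $\mu$ parallel edges, and the second relay to each client by $\mu$ parallel edges. A network code yields an index code with $\ell=\mu n'$. An index code yields a network code with $n'=\lceil\ell/\mu\rceil$. Now apply Corollary~\ref{cor:block}.
\end{proof}

\subsection{Scaling Kolmogorov Complexity}

The \emph{profile} of a tuple of strings lists the Kolmogorov complexities $\mathsf C$ of all its subtuples. It was asked in \cite{RSZ} whether a profile can always be multiplied by a non-integer factor, such as $1/2$, with logarithmic error.

\begin{corollary}
There is an integer $d$ such that, for arbitrarily large $T$, some $d$-tuple of joint complexity at most $T$ has the following property: no $d$-tuple has a profile that is, in every entry, within $T/(\log T)^8$ of half its profile.
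\end{corollary}
\begin{proof}
Let $d$ be the number of variables of $\mathcal D$. Define the \emph{deficiency} at scale $t$ of a tuple $s=(s_e)$ as the largest of the quantities $\mathsf C(s_e)-\omega(e)t$, $\omega_0t-\mathsf C(s)$, and $\mathsf C(s_e\mid s_P)$ for the rules $P\to e$. The intended code of Section~III, evaluated at an incompressible $X$, gives a tuple of deficiency $O(t/\log t)$.

Suppose halving were always possible for large $T$. By symmetry of information, it would turn deficiency $\Delta\le t$ at scale $2t$ into deficiency $\Delta/2+O(t/(\log t)^8)$ at scale $t$. Start at scale $2^Jt$, with $J$ large, and halve $J$ times. The result is a tuple $s$ whose deficiency at scale $t$ is at most
$$K=O(t/J)+\sum_{j\ge0}O\big(t/(j+\log t)^8\big)=O\big(t/(\log t)^7\big).$$

Consider all tuples with $\mathsf C(s_e)\le\omega(e)t+K$ for all $e$ and $\mathsf C(s_e\mid s_P)\le K$ for all rules. This set is enumerable given $t$ and $K$, and it contains $s$. So it has at least $2^{\omega_0t-O(K)}$ members. Split the possible values of each $s_e$ into $2^{O(K)}$ groups of size at most $2^{\omega(e)t}$. Classify the tuples by these groups and by a shortest program for each rule. The largest class is a $(t,O(K))$-solution, contradicting Proposition~\ref{prop}.
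\end{proof}

\section{Conclusion}

We constructed a fixed index coding instance, and hence a fixed noiseless network, on which the best codes approach capacity only at an inverse polylogarithmic rate in the block length. No block length polynomial in the inverse gap to capacity suffices, even for non-linear codes over arbitrary alphabets.

The instance is large, and we have not tried to reduce its size. The exponents $1$ and $6$ in Theorem~\ref{th:main} do not match. Our argument also leaves open whether other instances converge still more slowly, and whether the capacity of an index coding instance is computable.

\end{document}
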